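# High-Order Switch Detection without a Bound on the Number of Switches for Stable Systems with Set-Valued Heaviside Step Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order convergence results for switch-detecting integrators assume that the exact solution has finitely many switches. This paper replaces all assumptions on the switching pattern by stability of the initial value problem. We consider differential inclusions with set-valued Heaviside step functions, $C^r$ modes ($r\ge2$), and affine or transversal switching surfaces. If solutions depend Lipschitz continuously on the initial value and on integrable or impulsive perturbations, then for every $q<r$ the accuracy $\mathrm{tol}$ is reached with $O(\mathrm{tol}^{-1/q})$ finite elements and unit-cost real operations. No order above $r$ is possible even without switches. The bound is uniform over all solutions in a compact set, including those with Zeno accumulations, grazing, simultaneous switches or degenerate sliding modes. Hölder stability with an exponent sufficiently close to one is enough, whereas every fixed exponent below one admits polynomial examples with a finite order barrier. We also obtain high-order convergence of the optimal value for control problems on a fixed control grid.

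**Keywords:** Filippov systems, differential inclusions, switch detection, Zeno solutions, order of convergence, numerical optimal control

## 1. Introduction

Let $\gamma(y)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $y<0$, $y=0$ or $y>0$. For a vector $y\in\mathbb R^m$, put $\Gamma(y)=\gamma(y_1)\times\dots\times\gamma(y_m)$. We study the differential inclusion

$$
\dot x\in\mathcal F(x):=\{f(x,\alpha)\mid \alpha\in\Gamma(\psi(x))\},\qquad f(x,\alpha)=\sum_i\theta_i(\alpha)f_i(x), \tag{1}
$$

on an open set $\Omega\subset\mathbb R^n$ and a time interval $[0,T]$. Here $\psi=(\psi_1,\dots,\psi_m)$, $m\ge1$, collects the switching functions. The weights $\theta_i$ are the $2^m$ products that contain either $\alpha_j$ or $1-\alpha_j$ for each $j$. Such systems describe dry friction, relay feedback and gene regulation [1, 2].

Nurkanović, Pozharskiy, Frey and Diehl [3] discretize (1) by Finite Elements with Switch Detection (FESD), extending [4]. The element lengths adapt so that switches occur only at element boundaries, which restores the order of the underlying Runge–Kutta method. Their convergence theorem assumes finitely many switches, a rank condition in sliding modes, solvability and regularity of the discrete equations, and correct prediction of the next active set. These conditions concern the unknown solution and its approximations. In optimal control they would have to hold for every control that the optimizer may select.

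The other high-order results known to us have the same limitation. Mannshardt [5] treats crossings of a switching surface. Stewart [6] also treats sliding modes, under nondegeneracy assumptions. Kastner-Maresch [7] requires a piecewise smooth solution, and the complexity bounds in [8] concern a continuous vector field with one singular hypersurface. Without information on the switches, the general results for one-sided Lipschitz inclusions give order at most one [1, 9]. Solutions with infinitely many switches in finite time, called Zeno solutions, are explicitly excluded in [4]. One can enclose events in short steps [10] or truncate a Zeno solution by a projection [11], but we know of no bound on the resulting work for arbitrary switching patterns.

We ask whether a well-posed system of the form (1) is substantially more expensive to integrate than a smooth ODE.

**Contributions.** We show that it is not, provided that the switching surfaces can be straightened locally and well-posedness means Lipschitz stability under perturbations. For $C^r$ modes, we construct a switch-detecting method that reaches every order $q<r$, measured against the total work (Theorem 7 and Corollary 8). Nothing is assumed about the number or type of switches. The main new ingredient is that a stable system cannot contain small, fast, almost closed loops. This turns stability into a bound on the number of switches that need to be resolved.

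The result extends to Hölder stability with an exponent close enough to one. Proposition 14 shows that no fixed exponent below one gives all orders. We also derive approximation rates for elements of fixed degree and error bounds for optimal control.

Several tools are taken from earlier work. Predicting the next mode by a complementarity problem is Stewart's idea [6], and projections near Zeno points appear in [11]. The polynomial approximation of semialgebraic functions follows Yomdin [12]. Comparing a trajectory with its dilations goes back to Bénilan and Crandall [13].

Our method keeps the cross complementarity structure of FESD, but not its Runge–Kutta equations. We make no claim about the solvability of those equations or about numerical sensitivities. Since [3] does not assume stability, neither convergence theorem contains the other.

**Outline.** Section 2 defines stability and gives examples. Section 3 describes the method, and Section 4 contains the convergence theory. Section 5 examines the limits of the result.

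**Notation.** The Euclidean norm and the length of an interval are both written $|\cdot|$. The function $\operatorname{sgn}$ takes values in $\{-1,0,1\}$ and acts componentwise. The left limit of $y$ at $t$ is $y(t^-)$. Positive constants $C,c$ may change from line to line. They never depend on the step size or on the particular solution.

## 2. Stable systems with Heaviside step functions

### 2.1. Residuals and stability

A *path* on $[a,b]$ is a right-continuous function with finitely many jumps that is Lipschitz between them. It carries an initial value $y(a^-)$, so a jump at $a$ is allowed. Its *residual* is

$$
\operatorname{Res}(y)=\int_a^b\operatorname{dist}\big(\dot y(t),\mathcal F(y(t))\big)\,dt+\sum_{a\le t\le b}|y(t)-y(t^-)| .
$$

Solutions have residual zero.

**Definition 1 (Stability).** Let $0<\beta\le1$. System (1) is *$\beta$-stable* if there is a constant $L_0$ such that any two paths $y,z$ in $\Omega$, on an interval $[a,b]$ of length at most $T$, satisfy

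$$
|y(b)-z(b)|\le L_0(E+E^\beta),\qquad E=|y(a^-)-z(a^-)|+\operatorname{Res}(y)+\operatorname{Res}(z). \tag{2}
$$

For $\beta=1$ we call it *Lipschitz stable*.

Lipschitz stability is the usual requirement that a small defect causes a proportionally small error.

### 2.2. Examples

**Example 2 (One-sided Lipschitz systems).** Suppose that, for some inner product and some $c_0\ge0$,

$$
\langle v-w,x-y\rangle\le c_0\|x-y\|^2\qquad\text{for all } v\in\mathcal F(x),\ w\in\mathcal F(y).
$$

Along two paths, the derivative of $\|y-z\|$ is at most $c_0\|y-z\|$ plus the two defects. A jump increases $\|y-z\|$ by at most its size. Gronwall's inequality gives Lipschitz stability. This covers $\dot x\in g(x)-\partial\varphi(x)$ with $g$ Lipschitz and $\varphi$ a sum of absolute values of affine functions, as in friction models with several, possibly redundant, contacts.

**Example 3 (A Zeno spiral).** Let $0<\eta\le1/4$, $\psi(x)=x\in\mathbb R^2$, $\sigma_j=2\alpha_j-1$, and

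$$
\dot x_1=-\eta\sigma_1-\sigma_2,\qquad \dot x_2=\sigma_1-\eta\sigma_2. \tag{3}
$$

The norm $|x|_1=|x_1|+|x_2|$ decreases at the rate $2\eta$ in the open quadrants. Every nonzero solution therefore reaches the origin in finite time, after infinitely many switches. We show that (3) is Lipschitz stable with $L_0\le C\eta^{-2}$, where $C$ is independent of $\eta$ and $T$.

In the first quadrant, $u=x_2/|x|_1$ satisfies $|x|_1\dot u=1-\eta+2\eta u$. Define the angle

$$
\chi=c_\eta\int_0^u\frac{du'}{1-\eta+2\eta u'},
$$

with $c_\eta\in[1,2]$ chosen so that $\chi=\pi/2$ at $u=1$. Extend $\chi$ by the fourfold rotational symmetry of (3). Then $\dot\chi=c_\eta/|x|_1$. In the open quadrants, the map

$$
\Phi(x)=|x|_1\exp\Big(\mathrm i\chi+\mathrm i\frac{c_\eta}{2\eta}\log|x|_1\Big),\qquad \Phi(0)=0,
$$

transforms (3) into the monotone inclusion $\dot\zeta\in-2\eta\,\partial|\zeta|$. Both $\Phi$ and $\Phi^{-1}$ are Lipschitz with constant $C/\eta$.

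For any path $y$, the defect of $\Phi(y)$ in this inclusion is almost everywhere at most $C/\eta$ times the defect of $y$. This is clear in the open quadrants. At almost all times with $y=0$, the defect of $\Phi(y)$ vanishes. At almost all times spent on an open half-axis, $\dot y$ is tangent to the axis, while every vector of $\mathcal F(y)$ has a normal component of size at least $3/4$. There the defect of $y$ is at least $c(1+|\dot y|)$, which gives the bound again. The estimate of Example 2 with $c_0=0$ now proves the claim.

### 2.3. Local coordinates and finite elements

**Assumption 4 (Data).** The fields $f_i$ are $C^r$ with $r\ge2$. Every point of $\Omega$ lies in a $C^{r+1}$ chart in which each $\psi_j$ either has a constant nonzero sign or has the sign of a nonzero linear form $\ell_j$.

The second condition holds if the $\psi_j$ are nonconstant affine functions, with arbitrary linear dependencies. It also holds if they are $C^{r+1}$ and, at each point, those that vanish have linearly independent gradients. It does not ask trajectories to be transversal to the surfaces.

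Fix a compact set $\Omega_0\subset\Omega$ and a compact neighborhood $\Omega_1\subset\Omega$ of it. Choose finitely many bi-Lipschitz charts and $\varrho>0$ such that every point of $\Omega_1$ is the center of a coordinate ball of radius $\varrho$ in one of them. We may assume that the transformed fields have bounded derivatives up to order $r$. A chart changes distances and residuals by bounded factors, so it preserves (2) up to the constant.

Within a chart, we substitute the fixed value of $\alpha_j$ for each nonvanishing $\psi_j$. The index $j$ runs over the at most $m$ remaining forms, normalized by $|\ell_j|=1$. We again write $f$ for the transformed field and take $M$ with $|f|\le M$.

By Hoffman's bound [14], there is an $H\ge1$ with the following property. The distance to any cone defined by conditions $\ell_j=0$, $\ell_j\ge0$ or $\ell_j\le0$ is at most $H$ times the largest violation. For each attained sign vector $\sigma=\operatorname{sgn}\ell(x)$, we also fix a vector $e_\sigma$ with $\operatorname{sgn}\ell(e_\sigma)=\sigma$ and $|\ell_j(e_\sigma)|\ge2$ whenever $\sigma_j\ne0$.

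A *finite element path* of degree $d$ is a path with a finite time grid such that, on each open element, the path is a polynomial of degree at most $d$ in one of the charts and $\operatorname{sgn}\psi$ is constant. The last condition is the cross complementarity of [3], imposed on the whole open element.

We count two kinds of work. An *evaluation* selects a chart and evaluates it, its inverse, or the derivatives of the transformed fields at one point. An *operation* is a real arithmetic operation, a comparison, or the computation of the real roots of a polynomial of bounded degree.

## 3. Switch detection with a hierarchy of thresholds

### 3.1. Main ideas

We divide $[0,T]$ into steps of length $h$ and perform $r$ Picard sweeps on each. A sweep evaluates the smooth fields along the previous iterate, but detects the switches of the new one. Between switches it only has to integrate a polynomial in time.

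Exact switch detection could produce infinitely many events. At each event we therefore project the state onto all switching surfaces that are sufficiently close. The threshold grows with the number of surfaces involved. In this way, the accumulated projections onto smaller groups of surfaces are too small to sustain an oscillation around a larger intersection.

### 3.2. Parameters

Choose $0<\nu\le1/(4m+4)$ and an integer $d\ge r/\nu$. Set

$$
A=\lceil h^{-\nu}\rceil,\qquad \omega=hA^{2m+2},\qquad \varepsilon_k=\omega^k,\qquad \Lambda=\log(1/h).
$$

From now on $h$ is sufficiently small. We have

$$
A^{2m+1}\omega\to0\ \text{ as }h\to0,\qquad h^r\le\varepsilon_k\le\omega\quad(1\le k\le r). \tag{4}
$$

We describe one step $[0,h]$, which starts at a point of $\Omega_1$ with coordinates $x_0$.

### 3.3. Predicting the velocities

The next lemma supplies a velocity for every sign vector $s$ that may occur at an event. It needs no rank condition.

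**Lemma 5.** Let $h^r\le\varepsilon\le\omega$. Let $z$ be a polynomial of degree at most $d$ on an interval $I$, with $|z-x_0|\le(M+2)h$. Then $I$ can be divided into at most $CA^3\Lambda^2$ closed cells, called regular or exceptional. The exceptional cells have total length at most $C\varepsilon|I|$. On each regular cell $K$ and for each sign vector $s$, there are a function $a_s:K\to\Gamma(s)$ and a polynomial $v_s$ of degree less than $d$ such that, for all $t,t'\in K$:

(a) $|v_s(t)-f(z(t),a_s(t))|\le C\varepsilon$;

(b) $\operatorname{sgn}\ell(v_s)$ is constant on $K$, and $a_{s,j}(t)\in\gamma(\ell_j(v_s(t)))$ whenever $s_j=0$;

(c) $|\ell_j(v_s(t)-v_s(t'))|\le A^{-2}\big(|\ell_j(v_s(t))|+\varepsilon\big)$ for all $j$.

The cells and polynomials can be computed in $O(A^3\Lambda^3)$ operations.

*Proof.* Let $\tilde f$ be the Taylor polynomial of $f$ in $x$, of degree $r-1$ at $x_0$. Then $g(t,\alpha)=\tilde f(z(t),\alpha)$ is a polynomial of bounded degree that differs from $f(z(t),\alpha)$ by at most $Ch^r$.

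Consider the conditions

$$
\alpha\in\Gamma(s),\qquad \alpha_j\in\gamma\big(\ell_j(g(t,\alpha))\big)\quad\text{if }s_j=0 .
$$

Their solutions are the fixed points of the continuous self-map of $\Gamma(s)$ that replaces each free component by $\min\{1,\max\{0,\alpha_j+\ell_j(g(t,\alpha))\}\}$. By Brouwer's theorem they form a nonempty compact set. Let $a_s(t)$ be its lexicographically smallest element, and put $b_s(t)=g(t,a_s(t))$.

The function $b_s$ is semialgebraic jointly in $t$ and the coefficients of $g$. By smooth cell decomposition [15], removing at most $C$ points from $I$ leaves open intervals on which all $b_s$ are $C^{d+1}$, the vectors $\operatorname{sgn}\ell(b_s)$ are constant, and every component of $b_s',\dots,b_s^{(d+1)}$ has constant sign. The number of points is bounded independently of the coefficients.

Take one of these intervals, and let $\delta(t)$ be the distance to its endpoints. For a component $u$ of $b_s$ and $1\le i\le d$, the function $|u^{(i)}|$ is monotone. The mean value theorem, applied on the side where it is larger, gives

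$$
|u^{(i)}(t)|\le\frac4{\delta(t)}\sup_{|t'-t|\le\delta(t)/2}|u^{(i-1)}(t')| .
$$

Since $|b_s|\le M+1$, induction yields $|b_s^{(d)}(t)|\le C\delta(t)^{-d}$.

Declare the two end pieces of relative length $\varepsilon$ exceptional. Divide the rest geometrically into intervals whose length is at most $c\varepsilon^{1/d}$ times their distance to the endpoints. This takes at most $C\varepsilon^{-1/d}\Lambda\le CA\Lambda$ intervals. If $c$ is small enough, then on each of them a Taylor polynomial $p_s$ of degree $d-1$ satisfies $|p_s-b_s|\le\varepsilon$.

Put $\sigma=\operatorname{sgn}\ell(b_s)$ and $v_s=p_s+\varepsilon e_\sigma$. If $\sigma_j=0$, then $\ell_j(v_s)\equiv0$. Otherwise $\sigma_j\ell_j(v_s)\ge\varepsilon$. This proves (a) and (b).

Finally, cut each interval wherever a nonconstant function $|\ell_j(v_s)|+\varepsilon$ takes one of the values $\varepsilon(1+A^{-2})^i$, $i\in\mathbb N$. There are at most $CA^2\Lambda$ such cuts, and they give (c).

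A semialgebraic function with a fixed description can be evaluated in a bounded number of operations [16]. This applies to the first breakpoints and to the Taylor coefficients. Sorting the cuts costs at most an additional factor $\Lambda$. ∎

### 3.4. The projection rule

On a regular cell $K$, define the thresholds

$$
\rho_i=A^{2i}\varepsilon|K|,\qquad i=0,1,\dots
$$

Given a point $y$, let $i$ be the largest integer such that at least $i$ of the numbers $|\ell_j(y)|$ are at most $\rho_i$. Put $Z=\{j\mid |\ell_j(y)|\le\rho_i\}$. The *projection rule* replaces $y$ by its orthogonal projection $y^+$ onto $\{\ell_j=0,\ j\in Z\}$. We call $Z$ the *zero set*.

**Lemma 6.** We have $|Z|=i$ and $|y^+-y|\le H\rho_i$. The forms $\ell_j$ with $j\notin Z$ keep their nonzero signs. If $Z\subsetneq J$ and $|J|=\kappa$, then

$$
|y^+-y|\le H\rho_{\kappa-1},\qquad \max_{j\in J}|\ell_j(y^+)|\ge\rho_\kappa/2 . \tag{5}
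$$

*Proof.* Maximality of $i$ gives $|Z|=i$ and $|\ell_j(y)|>\rho_{i+1}$ for $j\notin Z$. Hoffman's bound gives $|y^+-y|\le H\rho_i\le\rho_{i+1}/2$, so these signs are preserved. If $\kappa>i$, maximality also gives $\max_{j\in J}|\ell_j(y)|>\rho_\kappa$, and (5) follows. ∎

### 3.5. The algorithm

**Algorithm 1 (One step).** Set $y^0\equiv x_0$. For $k=1,\dots,r$, construct $y^k$ from left to right, starting with $y^k(0^-)=x_0$.

1. Apply Lemma 5 with $\varepsilon=\varepsilon_k$ to every element of $y^{k-1}$.
2. On an exceptional cell, keep $y^k$ constant.
3. On a regular cell $[a,b]$, the time $a$ is the first *event*.
4. At an event, apply the projection rule and set $s=\operatorname{sgn}\ell(y^k)$. Integrate $\dot y^k=v_s$. The first time before $b$ at which some $\ell_j(y^k)$ with $s_j\ne0$ vanishes is the next event. If there is none, continue to $b$.

The output is $y^r$, and the next step starts at $y^r(h^-)$.

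By Lemma 5(b), each $\ell_j(y^k)$ is constant or strictly monotone between events. On the open element following an event, $\operatorname{sgn}\ell(y^k)$ is therefore constant, and

$$
a_s(t')\in\Gamma\big(\ell(y^k(t))\big)\qquad\text{for every }t'\in K. \tag{6}
$$

It remains to prove that the algorithm terminates, and that it does so after few events.

## 4. Convergence theory

### 4.1. Main result

**Theorem 7.** Let Assumption 4 hold, and choose $\nu,d$ as in Section 3.2. Suppose that (1) is $\beta$-stable with

$$
1-\beta<\frac{\nu}{12m^2r}. \tag{7}
$$

Put $r'=r-(2m+2)(r+1)\nu$. There are $C,h_0>0$ such that the following holds for every solution $x:[0,T]\to\Omega_0$ and every $h\le h_0$ with $T/h\in\mathbb N$. The algorithm, started at $x(0)$, returns a finite element path $y$ of degree $d$ with

$$
\operatorname{Res}(y)\le Ch^{r'},\qquad \sup_{0\le t\le T}|y(t)-x(t)|\le Ch^{\beta r'}.
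$$

It uses at most $Ch^{-1}$ evaluations and at most $Ch^{-1-5r\nu}$ elements and operations. The constants depend on the fields only through $\beta$, $L_0$ and the bounds on their derivatives.

Letting $\nu$ be small gives the following form of the result.

**Corollary 8.** For every $0<q<r$ there is a $\beta_0=\beta_0(m,r,q)<1$ with the following property. If Assumption 4 holds and (1) is $\beta$-stable with $\beta>\beta_0$, then every solution in $\Omega_0$ can be computed to accuracy $\mathrm{tol}$ with $O(\mathrm{tol}^{-1/q})$ elements, evaluations and operations. In particular, Lipschitz stable systems with $C^\infty$ fields and charts admit every order.

Only velocities from $\mathcal F$ enter the algorithm. Suppose that (2) holds with residuals measured against $\operatorname{conv}\mathcal F$, which is the Filippov set when the surfaces are transversal. Then (2) also holds for $\mathcal F$, and the proof below gives the same error bound for solutions of $\dot x\in\operatorname{conv}\mathcal F(x)$.

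For the proof, put $L=A^{1/(3m^2+1)}$. As $h\to0$,

$$
L\to\infty,\qquad L^2/A\to0,\qquad L^2h\to0,\qquad (L^3\Lambda)^{m^2}/A\to0 . \tag{8}
$$

We have $E+E^\beta\le2h^{-3r(1-\beta)}(E+h^{3r})$, and (7) gives $3r(1-\beta)<\nu/(3m^2+1)$. For small $h$, any two paths in the coordinate ball therefore satisfy

$$
|y(b)-z(b)|\le L\big(|y(a^-)-z(a^-)|+\operatorname{Res}(y)+\operatorname{Res}(z)+h^{3r}\big). \tag{9}
$$

### 4.2. The sweeps contract

The constant iterate satisfies $\operatorname{Res}(y^0)\le Mh\le C\varepsilon_1/A$. This starts the following induction.

**Lemma 9.** Suppose that $|y^{k-1}-x_0|\le(M+2)h$ on $[0,h]$ and $\operatorname{Res}(y^{k-1})\le C\varepsilon_k/A$. Suppose that sweep $k$ has been carried out on $[0,t^*]$ with at most $A$ events in each cell. Then the variation of $y^k$ in each cell $K$ is at most $(M+2)|K|$, and on $[0,t^*]$,

$$
|y^k-y^{k-1}|\le\varepsilon_k,\qquad \operatorname{Res}(y^k)\le C\varepsilon_{k+1}/A .
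$$

*Proof.* The speed is at most $M+1$. By (4), the projections made in $K$ have total size at most

$$
AH\rho_m=HA^{2m+1}\varepsilon_k|K|\le|K| .
$$

This bounds the variation. In particular, $|y^k-x_0|\le(M+2)h$.

Let $\delta=\sup_{[0,t^*]}|y^k-y^{k-1}|$. By (6) and Lemma 5(a), the defect on a regular cell is at most $C(\varepsilon_k+\delta)$. The exceptional cells contribute at most $C\varepsilon_kh$ to the residual. Adding the projections gives

$$
\operatorname{Res}(y^k)\le Ch\big(\delta+A^{2m+1}\varepsilon_k\big)=C\big(h\delta+\varepsilon_{k+1}/A\big).
$$

Now (9) yields $\delta\le CL(h\delta+\varepsilon_k/A)$. By (8), $\delta\le\varepsilon_k$, and the residual bound follows. ∎

### 4.3. Stable systems have no small loops

Suppose that a path nearly closes up around an intersection of switching surfaces. We can repeat it, and we can also repeat a slightly dilated copy. The copy moves with the same velocities and so has a longer period. The two paths start close together and later become out of phase, which contradicts stability. The next lemma makes this quantitative.

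Let $h^r\le\varepsilon\le\omega$. Take $\bar x$ with $|\bar x-x_0|\le\varrho/2$, and put $\bar Z=\{j\mid\ell_j(\bar x)=0\}$. Assume that $|\ell_j(\bar x)|\ge\varepsilon$ for $j\notin\bar Z$. Let $\Pi$ be the orthogonal projection with kernel $\{\ell_j=0,\ j\in\bar Z\}$.

**Lemma 10.** Let $w$ be a path in $\mathbb R^n$ on $[0,\tau]$, with $0<\tau\le1$. Let $\alpha$ be piecewise constant and satisfy, almost everywhere,

$$
\alpha_j(t)\in\gamma(\ell_j(w(t)))\quad(j\in\bar Z),\qquad \alpha_j(t)\in\gamma(\ell_j(\bar x))\quad(j\notin\bar Z).
$$

Put $R=\sup_{[0,\tau)}|\Pi w|$, $\Delta=\operatorname{diam}\Pi w([0,\tau))$, and

$$
D=\int_0^\tau\big|\Pi(\dot w-f(\bar x,\alpha))\big|\,dt+\sum_{0<t<\tau}\big|\Pi(w(t)-w(t^-))\big|+\big|\Pi(w(\tau^-)-w(0))\big| .
$$

If $R\le A$ and $R\le(H+1)\Delta$, then $R\le CL^2(D+\varepsilon)$.

*Proof.* Extend $p=\Pi w$ and $\alpha$ periodically from $[0,\tau)$, and define

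$$
\hat w(t)=p(t)+\int_0^t(I-\Pi)f(\bar x,\alpha(t'))\,dt' .
$$

Fix an integer $1\le P\le A$. For $\mu\in[\varepsilon^2,2\varepsilon^2]$, consider

$$
y_\mu(t)=\bar x+\mu\,\hat w(t/\mu),\qquad 0\le t<\varepsilon^2(P+1)\tau ,
$$

with no initial jump. By (4), $|y_\mu-\bar x|\le CA\varepsilon^2<\varepsilon$. Thus the forms outside $\bar Z$ have the same signs at $y_\mu(t)$ as at $\bar x$. For $j\in\bar Z$ we have $\ell_j(y_\mu(t))=\mu\,\ell_j(p(t/\mu))$. It follows that $\alpha(t/\mu)\in\Gamma(\ell(y_\mu(t)))$ almost everywhere.

With the field frozen at $\bar x$, each period contributes at most $\mu D$ to the residual. Replacing $\bar x$ by $y_\mu$ changes the field by at most $CA\varepsilon^2$. Hence

$$
\operatorname{Res}(y_\mu)\le\mu(P+1)D+CA^2\varepsilon^4\le C\varepsilon^2(PD+\varepsilon).
$$

Apply (9) to $y_{\varepsilon^2}$ and $y_{\lambda\varepsilon^2}$, where $1\le\lambda\le2$, at the time $\varepsilon^2t$. Project by $\Pi$, divide by $\varepsilon^2$, and use $h^{3r}\le\varepsilon^3$. We obtain

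$$
|p(t)-\lambda p(t/\lambda)|\le CL\big((\lambda-1)R+PD+\varepsilon\big),\qquad 0\le t<(P+1)\tau .
$$

Given $0\le a\le b<\tau$, choose $t=P\tau+b$ and $\lambda=t/(P\tau+a)$. Then $0\le\lambda-1\le1/P$, $p(t)=p(b)$ and $p(t/\lambda)=p(a)$. Taking the supremum over $a,b$ gives

$$
\Delta\le C_1L\,(R/P+PD+\varepsilon),
$$

with $C_1$ independent of $P$. Choose $P=\lceil2C_1(H+1)L\rceil$, which is at most $A$ by (8). Then $R\le(H+1)\Delta\le R/2+CL^2(D+\varepsilon)$. ∎

### 4.4. Counting the switches

**Lemma 11.** Under the hypotheses on $y^{k-1}$ in Lemma 9, every cell of sweep $k$ contains fewer than $A$ events.

*Proof.* Otherwise, let $K$ be the first cell with $A$ events, and stop at the last of these. Lemma 9 applies up to that time. Write $y=y^k$ and $\varepsilon=\varepsilon_k$.

*Step 1: Boxes.* Assign to a point $\xi$ the *box* labeled by

$$
\Big(\operatorname{sgn}\ell_j(\xi),\ \big\lfloor L^3\log(|\ell_j(\xi)|+\rho_0)\big\rfloor\Big)_j .
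$$

Two points in the same box satisfy

$$
|\ell_j(\xi-\xi')|\le2L^{-3}\big(|\ell_j(\xi)|+\rho_0\big)\qquad\text{for all }j. \tag{10}
$$

The variation of $y$ in $K$ is at most $C\rho_0/\varepsilon$, so each logarithm varies by at most $C\Lambda$. Thus $y$ visits at most $Q=(CL^3\Lambda)^m$ boxes in $K$.

*Step 2: No return to a box.* Let $J$ be an index set of size $\kappa\ge1$, and let $t_1<t_2$ be events in $K$. Suppose that the zero set of every event in $[t_1,t_2]$ is a proper subset of $J$, and that the zero sets of the events in $[t_1,t_2)$ cover $J$. We claim that $y(t_1)$ and $y(t_2)$ lie in different boxes.

Assume that they lie in the same box. For $j\notin J$, the function $\ell_j(y)$ has a constant sign $\bar s_j\ne0$ on $[t_1,t_2]$. By (5),

$$
u:=\max_{j\in J}|\ell_j(y(t_1))|\ge\rho_\kappa/2 .
$$

Let $\hat x$ be the projection of $y(t_1)$ onto the cone

$$
\{\ell_j=0\text{ for }j\in J,\quad \bar s_j\ell_j\ge0\text{ for }j\notin J\}.
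$$

Then $|\hat x-y(t_1)|\le Hu$. Put $\bar x=\hat x+\varepsilon e_\sigma$ with $\sigma=\operatorname{sgn}\ell(\hat x)$, and define $\bar Z$ and $\Pi$ as in Section 4.3. We have $J\subset\bar Z$, $\Pi\hat x=0$, and $\bar s_j\ell_j(\bar x)\ge\varepsilon$ for $j\notin\bar Z$.

Let $R$ and $\Delta$ be the supremum norm and the diameter of $\Pi y$ on $[t_1,t_2)$. Each $\ell_j(y)$ with $j\in J$ vanishes somewhere in this interval, so $u\le\Delta$. Consequently,

$$
\rho_\kappa/2\le u\le R\le Hu+\Delta\le(H+1)\Delta\le C|K| . \tag{11}
$$

In particular, $|\bar x-x_0|\le C(h+\varepsilon)\le\varrho/2$.

On each element with velocity $v_s$, set $\alpha(t)=a_s(t_1)$. By (6), this function has the sign properties required in Lemma 10. Define $D$ as in that lemma, for $y$ on $[t_1,t_2]$. Apply the lemma to $w(t)=y(t_1+|K|t)/|K|$. This rescaling divides $R$, $\Delta$ and $D$ by $|K|$, so (11) gives the hypotheses, and we obtain

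$$
R\le CL^2(D+\rho_0). \tag{12}
$$

We bound $D$ by four contributions.

1. *Freezing the state.* Lemma 9 gives $|\bar x-y^{k-1}(t_1)|\le C(R+\varepsilon)$. By Lemma 5(a), $|v_s(t_1)-f(\bar x,a_s(t_1))|\le C(R+\varepsilon)$. The integral of this error is at most $C(hR+\rho_0)$.

2. *Freezing the time.* For $j\in\bar Z$, the function $\ell_j(y)$ is monotone and bounded by $R$ on each element. The integral of $|\ell_j(v_s)|$ over that element is therefore at most $2R$. There are at most $A$ elements, and $|\Pi\xi|\le H\max_{j\in\bar Z}|\ell_j(\xi)|$. By Lemma 5(c), the integral of $|\Pi(v_s(t)-v_s(t_1))|$ over all elements is at most $C(R/A+\rho_0)$.

3. *Projections.* By (5), the jumps in $(t_1,t_2]$ have total size at most $HA\rho_{\kappa-1}$.

4. *Closing the loop.* By (10), $|\Pi(y(t_2)-y(t_1))|\le CL^{-3}(R+\rho_0)$.

Inserting these bounds into (12) yields

$$
R\le CL^2\big(h+A^{-1}+L^{-3}\big)R+CL^2A\rho_{\kappa-1}.
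$$

By (8), the coefficient of $R$ on the right tends to zero. Since $\rho_\kappa=A^2\rho_{\kappa-1}$, we obtain $R\le C(L^2/A)\rho_\kappa<\rho_\kappa/2$. This contradicts (11) and proves the claim.

*Step 3: Induction on the number of surfaces.* Among the $A$ events, let $N_\kappa$ be the largest length of a run of consecutive events whose zero sets have a union of size at most $\kappa$. Only the first event can have an empty zero set, so $N_0\le1$.

Consider a run whose union $J$ has size $\kappa\ge1$. If an event has zero set $J$, then the next event is triggered by an index outside $J$. Hence all events of the run, except possibly the last, have zero sets properly contained in $J$.

Remove the last event, and divide the others into consecutive blocks of $N_{\kappa-1}+1$ events and a shorter remainder. By the definition of $N_{\kappa-1}$, the zero sets of each full block cover $J$. By Step 2, the first events of different full blocks lie in different boxes. There are therefore at most $Q$ full blocks, and

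$$
N_\kappa\le(Q+1)(N_{\kappa-1}+1).
$$

Thus $N_m\le C(L^3\Lambda)^{m^2}<A$ by (8). But all $A$ events form a run whose union has size at most $m$, a contradiction. ∎

### 4.5. Proof of Theorem 7

Lemmas 9 and 11 show inductively that all $r$ sweeps of a step terminate, and that $\operatorname{Res}(y^r)\le C\omega^{r+1}$.

By Lemmas 5 and 11, one element of $y^{k-1}$ gives rise to at most $CA^4\Lambda^3\le A^5$ elements and operations in sweep $k$. A step therefore needs $O(A^{5r})$ elements and operations, and $O(1)$ evaluations.

As long as the steps start in $\Omega_1$, their concatenation has residual at most

$$
Ch^{-1}\omega^{r+1}\le Ch^{r'},\qquad r'\ge(r-1)/2>0 .
$$

By (2), its distance from $x$ is at most $Ch^{\beta r'}$. For small $h$, the next step thus starts in $\Omega_1$ as well. Induction over the $T/h$ steps completes the proof. ∎

### 4.6. Elements of fixed degree

The degree $d$ in Theorem 7 can be large. For approximation alone, any fixed degree gives the rate that it gives for smooth functions. This is an analogue of the regularity theorem of DeVore and Lucier [17] for scalar conservation laws. The proof is the standard telescoping argument of nonlinear approximation.

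**Corollary 12.** Let $p\ge0$, let Assumption 4 hold with $r=p+2$, and let (1) be Lipschitz stable. For every $N\ge1$, every solution in $\Omega_0$ is within $CN^{-(p+1)}$, in the supremum norm, of a piecewise polynomial of degree at most $p$ with at most $N$ pieces.

*Proof.* Choose $p+1<q<r$ and $1<\xi<q/(p+1)$. On each step, replace the inverse chart by its Taylor polynomial of degree $r$, which adds an error $O(h^{r+1})$. Theorem 7 then gives piecewise polynomials $y_i$ in the original coordinates, of degree at most $dr$, with at most $2^i$ pieces and error at most $C2^{-iq}$. We may take $y_0=0$.

The difference $g_i=y_i-y_{i-1}$ has at most $2^{i+1}$ pieces and norm at most $C2^{-iq}$. Divide each piece into $\lceil N2^{-i\xi}\rceil$ equal parts. By Markov's inequality, Taylor polynomials of degree $p$ on these parts approximate $g_i$ within $CN^{-(p+1)}2^{-i(q-\xi(p+1))}$.

Sum these approximations over $2^i\le N$. The result has at most $CN$ pieces and error at most $CN^{-(p+1)}+CN^{-q}$. Rescaling $N$ by a constant proves the claim. ∎

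### 4.7. Discretized optimal control problems

Let the fields depend on a control $u$ with values in a set $U$. Controls are piecewise constant on a fixed uniform grid. Suppose that Assumption 4 and Lipschitz stability hold for every constant control, with common charts and constants. Suppose also that every control $u$ generates a solution $x_u:[0,T]\to\Omega_0$ from a given initial value $s_0$. For a Lipschitz terminal cost $G$, put

$$
V=\inf_u G(x_u(T)).
$$

Let $V_N$ be the infimum of $G(y(T))$ over all controls $u$ and all finite element paths $y$ in $\Omega$, of degree $d$ and with at most $N$ elements, such that

$$
y(0^-)=s_0,\qquad \operatorname{Res}_u(y)\le N^{-q}. \tag{13}
$$

As in FESD, the element lengths are free and cross complementarity holds exactly. The dynamics and continuity are imposed up to a tolerance.

**Corollary 13.** For every $0<q<r$ there is a degree $d$ such that, for all large $N$, the constraints (13) are feasible for every control, and $|V_N-V|\le CN^{-q}$. The control of any feasible pair with $G(y(T))\le V_N+\delta$ satisfies $G(x_u(T))\le V+\delta+CN^{-q}$.

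*Proof.* Applying (2) successively on the control intervals gives Lipschitz stability on $[0,T]$, uniformly in $u$. Choose $\nu$ with $r'>q(1+5r\nu)$, and let the steps refine the control grid. The proof of Theorem 7 then produces a feasible path for every control once $N$ is large. By stability, every feasible pair satisfies $|G(y(T))-G(x_u(T))|\le CN^{-q}$. Both assertions follow. ∎

## 5. Limits of the result

### 5.1. Smoothness of the modes

On the class of smooth ODEs with bounded $C^r$ norm, no deterministic method using $N$ evaluations has worst-case error $o(N^{-r})$ [18]. This is already true for the quadrature problem $\dot x_1=1$, $\dot x_2=g(x_1)$. The supremum of the orders in Corollary 8 is therefore optimal. We do not know whether the order $r$ itself is attained.

### 5.2. The stability exponent

**Proposition 14.** For every integer $k\ge1$ there is a system (1) in dimension three, with polynomial modes and two linear switching functions, that is $\beta$-stable for $\beta=k/(k+2)$ and has the following property. For all $N$ and $d$, some solution in a fixed compact set has distance at least

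$$
c\,\big(N(d+1)\big)^{-(k+1)}
$$

from every piecewise polynomial of degree at most $d$ with at most $N$ pieces.

*Proof.* Take $T=1$, $\Omega=\{|x_3|<1/2\}$, $\psi(x)=(x_1,x_2)$, $\sigma_j=2\alpha_j-1$, and

$$
\dot x_1=x_3^{2k}(-x_3^2\sigma_1-\sigma_2),\qquad \dot x_2=x_3^{2k}(\sigma_1-x_3^2\sigma_2),\qquad \dot x_3=0 .
$$

For fixed $\eta=x_3^2$, this is (3) with time rescaled by $\eta^k$. Such a rescaling does not change residuals.

Let $y,z$ be paths, let $E$ be as in (2), and put $\eta=y_3(a^-)^2$. Their third components stay within $E$ of $y_3(a^-)$. Their planar parts thus have residual at most $CE$ for the system with this fixed $\eta$. Example 3 and the speed bound $C\eta^k$ give

$$
|y(b)-z(b)|\le C\min\{\eta^{-2}E,\ \eta^k+E\}\le C\big(E+E^{k/(k+2)}\big).
$$

For $\eta=0$, only the second term of the minimum is used. This proves stability.

Now start at $(4\eta^{k+1},0,\sqrt\eta)$ with $\eta$ small. On $[0,1]$, the quantity $|x_1|+|x_2|$ decreases from $4\eta^{k+1}$ to $2\eta^{k+1}$, and the angle $\chi$ increases by $c_\eta\log2/(2\eta)$. Hence $x_1$ alternates at least $c/\eta$ times between values $\ge2\eta^{k+1}$ and values $\le-2\eta^{k+1}$.

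The first component of the piecewise polynomial has at most $N(d+1)$ sign changes. If $\eta$ is a sufficiently small constant multiple of $1/(N(d+1))$, its error is therefore at least $2\eta^{k+1}$. ∎

For $n\ge3$, $m\ge2$ and $C^\infty$ data, let $q^*(\beta)$ be the supremum of the orders, in the number of elements, that every $\beta$-stable system under Assumption 4 admits uniformly on compact sets. Proposition 14 bounds $q^*$ from above. In Theorem 7, the choice $\nu=1/(10(m+1)r)$ gives an order of at least $r/2$ whenever $1-\beta<1/(120m^2(m+1)r^2)$. For $\beta$ near one, we conclude that

$$
c_m(1-\beta)^{-1/2}\le q^*(\beta)\le C(1-\beta)^{-1}.
$$

Thus $q^*(\beta)$ is finite for every $\beta<1$ and tends to infinity as $\beta\to1$. Its exact growth remains open.

### 5.3. The switching surfaces

Smoothness of $\psi$ cannot replace the chart condition in Assumption 4. Consider

$$
\dot x\in1+\gamma(\psi(x)),\qquad \psi(x)=e^{-1/x^2}\sin(1/x),\quad \psi(0)=0 .
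$$

The travel time from $0$ to $x$ is a bi-Lipschitz coordinate $\zeta$ in which the system becomes $\dot\zeta=1$ off the countable zero set of $\psi$. At almost all times spent in that set, a path has velocity zero and defect at least one. As in Example 3, the system is Lipschitz stable.

The solution from $0$ has kinks at $x=1/(i\pi)$, separated by times of order $i^{-2}$. Given $N$ pieces, one of the kinks with $i\le CN$ lies in a single piece together with its two adjacent linear segments. Since $|t|$ has positive distance on $[-1,1]$ from the polynomials of degree at most $d$, the error is at least $c_dN^{-2}$.

## 6. Summary

For Lipschitz stable systems with Heaviside step functions, $C^r$ modes and affine or transversal switching surfaces, switch detection attains every order below $r$, measured against the total work. The exact solution may switch infinitely often, and sliding modes need no rank condition. Stability excludes small, fast, almost closed loops, and a hierarchy of projection thresholds turns this into a bound on the number of events. The estimates are uniform in the initial value and the control, so they carry over to optimal control on a fixed control grid.

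The result is asymptotic. The polynomial degree and the constants are large, and the method has not been implemented. Systems with only square-root sensitivity to perturbations are outside its scope.
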